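# A Fourth Timescale of Gradient Descent on the Edge of Stability: Geometric Drift after the Central Flow Stops

Claude

*Autonomous unpublished manuscript*

**Abstract.** Berthier (2026) describes gradient descent on a sharp valley $f=g+\varepsilon h$ through three timescales. The slowest, $\varepsilon k$, carries the central flow. We ask whether the iterates stop travelling when the central flow does, and show that they need not. Along a manifold of rest points of the central flow, the self-stabilization loops produce a geometric phase, which accumulates on a fourth timescale $\varepsilon^{3/2}k$. We prove a formula for this drift, for any number of eigenvalues at the edge of stability, as long as the fluctuations keep their natural size $\varepsilon^{1/2}$. With one eigenvalue, the drift vanishes. With two, it can be any smooth bounded vector field with bounded derivative, and the initialization selects its direction. The drift also occurs in a two-layer linear network with weight decay, where full-batch gradient descent rotates the hidden features forever, at a speed that we compute. In these last two results, the bound on the fluctuations is proved for all time.

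## 1 Introduction

**Context.** With a constant learning rate $\eta$, gradient descent on a neural network typically drives the top Hessian eigenvalues up to $2/\eta$ and keeps them there [4]. The iterates oscillate along the corresponding eigenvectors, and these oscillations regulate the curvature, a mechanism called *self-stabilization* [7]. On average, the iterates follow the *central flow* [5], a gradient flow under the constraint that no eigenvalue exceeds $2/\eta$.

Berthier [2] organizes these phenomena through a formal expansion for losses $f=g+\varepsilon h$, where $g$ has a valley of minimizers. The oscillation changes sign on the timescale $t_1=k$. Its amplitude and the curvature fluctuate on the timescale $t_2=\varepsilon^{1/2}k$. The central flow runs on the timescale $t_3=\varepsilon k$. He also derives the system that governs the fluctuations when several eigenvalues are at the threshold, and observes that it generically has no fixed point.

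**Problem.** The fluctuations therefore outlive the central flow. In a symmetric or overparametrized model, the rest points of the central flow can form a manifold, along which nothing holds the iterates in place. Do the persistent fluctuations carry the iterates along this manifold? If so, how fast, and does the motion minimize anything?

**Contributions.** We show that there is such a motion, on the timescale
$$t_4=\varepsilon^{3/2}k .$$
The exponent has a geometric origin. A self-stabilization loop lasts about $\varepsilon^{-1/2}$ steps and encloses an area of order $\varepsilon$. Each loop displaces the iterates in proportion to this area, as a stroke displaces a swimmer.

1. We prove a general formula for the drift of trajectories that stay within $O(\varepsilon^{1/2})$ of the rest manifold (Theorem 6.1). With one eigenvalue at the threshold, such trajectories do not move on the timescale $t_4$ (Theorem 3.1).
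2. Two eigenvalues suffice to produce any motion. Given a vector field $F$, we construct a loss on which almost every initial fluctuation makes gradient descent follow $F$ or $-F$ (Theorem 3.2).
3. In a two-layer linear network with ill-conditioned inputs and weight decay, the hidden features rotate forever, for an open set of initializations (Theorem 5.1).

These are theorems about the discrete, noiseless iteration. The last two assume nothing about the trajectory beyond its initial point.

**Further consequences.** The drift can have periodic or chaotic orbits, so it is not in general the descent of an implicit regularizer. Its velocity is not even a function of the averaged iterate: two initializations at distance $O(\varepsilon^{1/2})$ can travel in opposite directions. It can also push the iterates uphill indefinitely (Remark 4.2).

**Outline.** Sec. 2 gives the setting, and Sec. 3 contrasts one and two eigenvalues. Sec. 4 explains the mechanism on a minimal example and proves Theorem 3.2. Sec. 5 treats the linear network, and Sec. 6 states the general formula. Sec. 7 discusses related work. The remaining proofs are in the appendices.

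## 2 Setting

We use the sharp valley setting of [2]. The parameter $z=(x,y)$ lies in a Euclidean space $X\oplus^\perp Y$. The functions $g,h$ are smooth, and $g(0,y)=\min g$ for all $y$. Multiplying the loss by $\eta$, we normalize the learning rate to $1$:
$$z(k+1)=z(k)-\nabla f(z(k)),\qquad f=g+\varepsilon h .$$
Let $S(y)=\nabla_x^2g(0,y)$ and $h_0(y)=h(0,y)$. The *stable valley* is $\{x=0,\ S(y)\preceq 2I\}$. The central flow is the gradient flow of $h$ constrained to this set.

For $p\in Y$, let $C_p=\ker(2I-S(p))$, with orthogonal projector $\Pi=\Pi_p$. We identify $\operatorname{Sym}C_p$ with the symmetric operators $U$ on $X$ such that $U=\Pi U\Pi$. Define
$$\Psi=\Psi_p:Y\to\operatorname{Sym}C_p,\qquad \Psi[w]=\Pi\,DS(p)[w]\,\Pi .$$

**Rest manifolds.** An embedded submanifold $N\subset Y$ is a *rest manifold of multiplicity* $m\ge1$ if, at every $p\in N$:

- $0\prec S(p)\preceq2I$ and $\dim C_p=m$;
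- $\Psi_p$ is onto;
- for some $\Sigma=\Sigma_p\in\operatorname{Sym}C_p$, positive definite on $C_p$,
$$\nabla h_0(p)+\tfrac12\Psi^*[\Sigma]=0. \tag{2.1}$$

Eq. (2.1) says that the central flow is at rest at $p$, with Lagrange multiplier $\Sigma$. Since the ranks are constant, $\Pi$, $\Sigma$ and $(\Psi\Psi^*)^{-1}$ are smooth on $N$. At $p$, the self-stabilization system of [2] reads
$$\partial_{t_2}a=Ua,\qquad \partial_{t_2}U=\tfrac12\Psi\Psi^*[\Sigma-aa^\top]. \tag{2.2}$$
Here $a\in C_p$ is the rescaled amplitude of the oscillation, and $U\in\operatorname{Sym}C_p$ is the rescaled excess curvature.

**Confinement.** Fix a compact set $N_0\subset N$ and $K>0$. Let $p(k)$ be the point of $N$ nearest to $y(k)$. A trajectory is *confined up to time* $n$ if
$$|x(k)|+\operatorname{dist}(y(k),N_0)\le K\varepsilon^{1/2}\quad(k\le n),\qquad |(I-\Pi_{p(0)})x(0)|\le K\varepsilon .$$
The first condition is the size of the fluctuations in the ansatz of [2]. The second discards the initial relaxation of the non-critical directions.

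**Notations.** Matrices carry the Frobenius inner product and norm. For a sequence $a(k)$, we write $a'=a(k+1)$ and $\Delta a=a'-a$. Constants in $O(\cdot)$ do not depend on $\varepsilon$ or on time, and $\varepsilon$ is always small enough. The planar rotation of angle $\alpha$ is $R_\alpha$, and $J=R_{\pi/2}$. Thus $\det[a,b]=\langle Ja,b\rangle$ for $a,b\in\mathbb R^2$.

## 3 Motion after the central flow stops

**One eigenvalue.** A single oscillating direction produces no drift on the timescale $t_4$.

**Theorem 3.1.** *Let $N$ be a rest manifold of multiplicity one. Every trajectory confined up to time $n$ satisfies*
$$|p(n)-p(0)|=O(\varepsilon+\varepsilon^2n).$$

The proof is in Appendix B. The term $\varepsilon^2n$ cannot be improved. Indeed, let $y=(\theta,q)\in\mathbb R^2$ and take, near $\{x=q=0\}$,
$$g=\tfrac12(2+q)x^2+\tfrac14\theta x^4,\qquad h=-q .$$
If $x_*^2/2+x_*^6/4=\varepsilon$, then $x(k)=(-1)^kx_*$, $\theta(k)=-kx_*^4/4$, $q(k)=-x_*^2\theta(k)$ is an exact trajectory. Its speed along the rest manifold is asymptotic to $\varepsilon^2$.

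**Two eigenvalues.** With a second direction, the drift is arbitrary.

**Theorem 3.2.** *Let $F$ be a smooth vector field on $\mathbb R^d$, with $F$ and $DF$ bounded, and let $\mathrm{Fl}_t$ be its flow. There are smooth functions $g,h$ of $x\in\mathbb R^2$ and $y=(\theta,q)\in\mathbb R^d\times\mathbb R^{6d}$ with the following properties.*

*(i) The minimizers of $g$ are exactly $\{x=0\}$. The set $N=\{q=0\}$ is a rest manifold of multiplicity two, and it is the set of minimizers of $h$ in the stable valley.*

*(ii) For every $\theta_0$ and almost every $(x_1,q_1)$, there is a sign $\pm$ such that the following holds. For small $\varepsilon$, gradient descent started at $(\varepsilon^{1/2}x_1,\theta_0,\varepsilon^{1/2}q_1)$ satisfies $|x(k)|+|q(k)|=O(\varepsilon^{1/2})$ for all $k\ge0$. Moreover, for each $T>0$,*
$$\theta(k+n)=\mathrm{Fl}_{\pm\varepsilon^{3/2}n}(\theta(k))+O(\varepsilon^{1/2})\qquad\text{for all }k\ge0,\ \ 0\le n\le T\varepsilon^{-3/2}.$$
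*Replacing $q_1$ by $-q_1$ reverses the sign.*

In the construction, the loss, the matrix $S$ and the multiplier $\Sigma$ are all constant on $N$. None of them reveals $F$.

## 4 Minimal example

### 4.1 Construction

The simplest instance has $\theta\in\mathbb R$, $q\in\operatorname{Sym}\mathbb R^2$, $g=\frac12x^\top Sx$ and
$$S(\theta,q)=2I+R_\theta\,q\,R_\theta^\top .$$
The parameter $\theta$ turns the principal axes of the Hessian. When $x$ is not aligned with an axis, it exerts a torque on $\theta$. To obtain a prescribed field $F$, we superpose $2d$ copies of this device.

Fix $\ell>d\sup|F|$. For $j=(i,\pm)$ with $1\le i\le d$, set
$$\alpha_j(\theta)=\pm\ell\theta_i,\qquad \rho_j(\theta)=\Big(\frac1{2d}\pm\frac{F_i(\theta)}{4\sqrt2\,\ell}\Big)^{1/2}.$$
These functions are smooth and Lipschitz, and
$$\sum_j\rho_j^2=1,\qquad \sum_j\rho_j^2\nabla\alpha_j=\frac{F}{2\sqrt2}. \tag{4.1}$$
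For $q=(q_j)\in(\operatorname{Sym}\mathbb R^2)^{2d}\simeq\mathbb R^{6d}$, put
$$\Psi_\theta[q]=\sum_j\rho_jR_{\alpha_j}q_jR_{\alpha_j}^\top .$$
By (4.1),
$$\Psi_\theta\Psi_\theta^*=\mathrm{Id},\qquad (\partial_{\theta_i}\Psi_\theta)\Psi_\theta^*[U]=\frac{F_i}{2\sqrt2}(JU-UJ). \tag{4.2}$$
Let $\mathrm{cut}(q)\in[0,1]$ be smooth, equal to $1$ for $|q|\le\frac12$ and to $0$ for $|q|\ge1$. Define
$$S=2I+\mathrm{cut}(q)\Psi_\theta[q],\qquad g=\tfrac12x^\top Sx,\qquad h=\operatorname{Tr}(2I-S)+\tfrac32|q|^2 .$$
We have $S\succeq I$, so $g$ is minimal exactly at $x=0$. In the stable valley, $h\ge\frac32|q|^2$, and $h=0$ on $N$. Eq. (2.1) holds on $N$ with $\Sigma=2I$. This proves Theorem 3.2(i).

Let $\delta=\varepsilon^{1/2}$ and write
$$x=(-1)^k\sqrt2\,\delta a,\qquad q=\delta\big(\Psi_\theta^*[U]+q^\perp\big),\qquad \Psi_\theta[q^\perp]=0 .$$
While $|q|<\frac12$, gradient descent is exactly
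$$a'=(I+\delta U)a,\qquad q'=(1-3\delta^2)q+\delta^2\Psi_\theta^*[I-aa^\top],$$
$$\Delta\theta_i=\delta^2\big\langle(\partial_{\theta_i}\Psi_\theta)[q],\,I-aa^\top\big\rangle .$$
Introduce the *angular momentum* of the oscillation,
$$L=\det[a,Ua].$$
It satisfies $\langle JU-UJ,\,I-aa^\top\rangle=2L$. Thus, while $a,U,q^\perp$ stay bounded, (4.2) gives
$$\Delta\theta=\delta^3\Big[\frac{L}{\sqrt2}F(\theta)+O(|q^\perp|)\Big]. \tag{4.3}$$
In particular $\Psi_{\theta'}=\Psi_\theta+O(\delta^3)$, and therefore
$$\Delta a=\delta Ua,\qquad \Delta U=\delta(I-aa^\top)-3\delta^2U+O(\delta^3),\qquad \Delta q^\perp=-3\delta^2q^\perp+O(\delta^3). \tag{4.4}$$
It remains to show that these variables stay bounded and that $L$ settles at $\pm\sqrt2$.

### 4.2 Rotating waves

To leading order, (4.4) follows the system (2.2) in the normalized form
$$\dot a=Ua,\qquad \dot U=I-aa^\top . \tag{4.5}$$
A reflection of $\mathbb R^2$ preserves (4.4) and (4.5) and changes the sign of $L$. We may therefore work in $\{L>0\}$.

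Let $\hat a=a/|a|=(\cos\phi,\sin\phi)$. Let $\begin{pmatrix}u_1&b\\ b&u_2\end{pmatrix}$ be the matrix of $U$ in the basis $(\hat a,J\hat a)$. Then $L=|a|^2b$, and (4.5) becomes
$$\dot\phi=b,\qquad \tfrac{d}{dt}|a|=u_1|a|,\qquad \dot b=(u_2-u_1)b,$$
$$\dot u_1=1-|a|^2+2b^2,\qquad \dot u_2=1-2b^2 .$$
Set $|a|=\sqrt2e^{\xi_1}$, $b=e^{\xi_2-\xi_1}/\sqrt2$ and $v=(\xi,u)\in\mathbb R^4$. The variables $(\phi,v)$ are global coordinates on $\{L>0\}$. In them we obtain a mechanical system of Toda type:
$$\dot\xi=u,\qquad \dot u=-\nabla W(\xi),\qquad W(\xi)=e^{2\xi_1}+\tfrac12e^{2(\xi_2-\xi_1)}-\xi_1-\xi_2-\tfrac32 .$$
The potential $W$ is strictly convex, its minimum is $W(0)=0$, and
$$\nabla^2W(0)=\begin{pmatrix}6&-2\\-2&2\end{pmatrix}. \tag{4.6}$$
Hence (4.5) conserves the energy
$$E=\tfrac12|u|^2+W(\xi)=\tfrac12|U|^2+\tfrac12|a|^2-\log(L/\sqrt2)-\tfrac32 .$$
This function has compact sublevel sets, and on each of them it is comparable to $|v|^2$.

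The set $\{E=0\}$ is a periodic orbit, which we call the *rotating wave*. On it, $a$ turns at constant speed, at $45^\circ$ from the principal axes of $U$, and $L=\sqrt2$.

### 4.3 Energy variations

The energy is conserved on the timescale $t_2$, so the terms of order $\delta^2$ decide whether the wave attracts. We allow one more such term than (4.4) contains, for use in Sec. 5.

**Lemma 4.1.** *Let $\gamma,\kappa\in\mathbb R$ satisfy $\Gamma:=\gamma+2\kappa-2>0$. Suppose that, for $k<n$, the pairs $(a,U)$ lie in a fixed compact subset of $\{L>0\}$ and satisfy*
$$\begin{aligned}\Delta a&=\delta Ua+O(\delta^3),\\ \Delta U&=\delta(I-aa^\top)-\delta^2\big[\gamma U+\kappa(Uaa^\top+aa^\top U)\big]+O(\delta^3).\end{aligned}$$
*Then $E(n)\le e^{-\Gamma\delta^2n/2}E(0)+O(\delta)$.*

*Proof.* Dots denote derivatives along (4.5). Up to $O(\delta^3)$, we have $\det[a',Ua']=\det(I+\delta U)L$ and $\det[a',a]=-\delta L$. Expanding $L'=\det[a',U'a']$ gives
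$$L'/L=(1-\gamma\delta^2)\det(I+\delta U)+\delta^2(1-\kappa)|a|^2+O(\delta^3).$$
Consequently, up to $O(\delta^3)$,
$$\begin{aligned}\Delta\log L&=\delta\operatorname{Tr}U+\delta^2\big[-\tfrac12|U|^2-\gamma+(1-\kappa)|a|^2\big],\\ \Delta\big(\tfrac12|U|^2+\tfrac12|a|^2\big)&=\delta\operatorname{Tr}U+\delta^2\big[\tfrac12|\dot U|^2-\gamma|U|^2+(\tfrac12-2\kappa)|Ua|^2\big].\end{aligned}$$
Thus $\Delta E=\delta^2G+O(\delta^3)$, where
$$G=\tfrac12|\dot U|^2+(\tfrac12-2\kappa)|Ua|^2+(\tfrac12-\gamma)|U|^2-(1-\kappa)|a|^2+\gamma .$$

Write $\equiv$ for equality modulo the time derivative of a smooth function of $v$. Rotation-invariant functions are functions of $v$, and
$$\tfrac{d}{dt}\langle U,\dot U\rangle=|\dot U|^2-2|Ua|^2,\qquad \tfrac{d}{dt}\tfrac13\operatorname{Tr}U^3=|U|^2-|Ua|^2,\qquad \tfrac d{dt}\operatorname{Tr}U=2-|a|^2 .$$
These identities give $G\equiv-\Gamma(|U|^2-1)$. Next,
$$|U|^2-1=|u|^2-\dot u_2,\qquad \tfrac d{dt}\langle\xi,u\rangle=|u|^2-\langle\xi,\nabla W\rangle .$$
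Hence there is a smooth function $\chi(v)$ such that
$$G=\dot\chi-\Gamma H,\qquad H(v)=\tfrac12|u|^2+\tfrac12\langle\xi,\nabla W(\xi)\rangle . \tag{4.7}$$
By convexity, $\langle\xi,\nabla W\rangle\ge W$, so $H\ge E/2$. The corrected energy $\hat E=E-\delta\chi$ therefore satisfies
$$\Delta\hat E=-\Gamma\delta^2H+O(\delta^3)\le-\tfrac12\Gamma\delta^2\hat E+O(\delta^3).$$
Iterating this inequality and using $\hat E=E+O(\delta)$ proves the lemma. ∎

*Proof of Theorem 3.2(ii).* The initial values of $a,U,q^\perp$ do not depend on $\varepsilon$, and
$$L(0)=\tfrac12\det\big[x_1,\Psi_{\theta_0}[q_1]x_1\big].$$
This is a nonzero polynomial in $(x_1,q_1)$, and it is odd in $q_1$. We exclude its zero set and let $\pm$ be its sign. By reflection, it suffices to treat $L(0)>0$.

Suppose that $L>0$, $E\le E(0)+1$ and $|q^\perp|\le|q^\perp(0)|+1$ at all times before $n$. Then (4.4) holds at these times. Lemma 4.1, with $\gamma=3$ and $\kappa=0$, and the last equation of (4.4) give
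$$E(n)\le e^{-\delta^2n/2}E(0)+O(\delta),\qquad |q^\perp(n)|\le e^{-3\delta^2n}|q^\perp(0)|+O(\delta).$$
Also $L(n)/L(n-1)=1+O(\delta)$. By induction, the supposed bounds hold forever. Moreover, over any $n$ consecutive steps,
$$\sum\big(E+|q^\perp|\big)=O(\delta^{-2}+\delta n).$$

By (4.6), $\xi_1+\xi_2=-\frac d{dt}(\frac12u_1+u_2)+O(E)$. Therefore
$$L/\sqrt2=e^{\xi_1+\xi_2}=1-\delta^{-1}\Delta(\tfrac12u_1+u_2)+O(E+\delta).$$
Insert this in (4.3) and sum by parts, using $\Delta F(\theta)=O(\delta^3)$. For all $k$ and $n$,
$$\theta(k+n)=\theta(k)+\delta^3\sum_{j=k}^{k+n-1}F(\theta(j))+O(\delta+\delta^4n). \tag{4.8}$$
The exact flow, sampled with step $\delta^3$, satisfies the same relation with error $O(\delta^6n)$. For $n\le T\delta^{-3}$, the discrete Grönwall inequality bounds the difference of the two by $O(\delta)$. ∎

**Remark 4.2.** The drift can work against a load. Take $d=1$, $F=1$ and $L(0)>0$, and add $\frac12\varepsilon^{3/2}\theta$ to the loss. The only change in the proof is a term $-\frac12\delta^3$ in (4.3). By (4.8), $\theta$ increases forever at mean speed $\frac12\varepsilon^{3/2}+O(\varepsilon^2)$. The rest of the loss stays bounded. So the loss tends to $+\infty$, although the oscillations remain of size $O(\varepsilon^{1/2})$.

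## 5 A two-layer linear network

The loss of Sec. 4 was designed to drift. We now turn to a standard model.

Consider a linear network with three inputs, two hidden units and two outputs. Its first layer is $[\,x\ \ B\,]$ and its second layer is $A$, where $x\in\mathbb R^2$ and $A,B\in\mathbb R^{2\times2}$. The inputs have second moment $\operatorname{diag}(1,\varepsilon,\varepsilon)$, and the target map is $[\,0\ \ M\,]$. In words, one strong input is irrelevant and two weak inputs carry the signal. The square loss with weight decay $\varepsilon\lambda$ is $g+\varepsilon h$, where
$$g=\tfrac12|Ax|^2,\qquad h=\tfrac12|AB-M|^2+\tfrac\lambda2\big(|x|^2+|A|^2+|B|^2\big).$$
After orthogonal changes of the input and output bases, $M$ is diagonal and nonnegative.

Here $S=A^\top A$. Put $\Lambda=M/(2+\lambda)$. If $\Lambda\succ I$, then the circle
$$N=\big\{(A,B)=(\sqrt2R_\vartheta,\ \sqrt2R_{-\vartheta}\Lambda):\ \vartheta\in\mathbb R\big\}$$
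is a rest manifold of multiplicity two, with $\Sigma=\lambda R_{-\vartheta}(\Lambda^2-I)R_\vartheta$. Its points differ by a rotation of the hidden layer, so they all compute the same function.

**Theorem 5.1.** *Let $0<\lambda\le2/7$ and $s=\mu/(2+\lambda)>1$. On a neighborhood of $\mu I$ in the diagonal matrices, there is a continuous function $\omega>0$, with*
$$\omega(\mu I)=\frac1{1+s^2}\Big(\frac{\lambda(s^2-1)}2\Big)^{3/2},$$
*such that the following holds. For every $M$ in this neighborhood, every small $\varepsilon$ and each sign $\pm$, there is a nonempty open set of initializations for which, for all $k\ge0$,*
$$x(k)=O(\varepsilon^{1/2}),\quad A(k)=\sqrt2R_{\vartheta(k)}+O(\varepsilon^{1/2}),\quad B(k)=\sqrt2R_{-\vartheta(k)}\Lambda+O(\varepsilon^{1/2}),$$
*where $\Delta\vartheta=O(\varepsilon^{3/2})$ and*
$$\vartheta(k)=\vartheta(0)\pm\omega(M)\,\varepsilon^{3/2}k+O(\varepsilon^{1/2}+\varepsilon^2k).$$

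The proof is in Appendix A. For a general learning rate $\eta$, multiplying the weights by $\eta^{1/2}$ reduces to this statement, with $(M,\lambda)$ replaced by $(\eta M,\eta\lambda)$.

The function computed by the network is thus constant up to $O(\varepsilon^{1/2})$, while its hidden features make infinitely many turns. This happens although the loss is invariant under these rotations, so that every gradient is exactly orthogonal to the rotation orbit. A falling cat turns in the same way, by a cycle of deformations at zero angular momentum [12].

The neighborhood of $\mu I$ does not depend on $\varepsilon$. In particular, the two singular values of $M$ need not be equal.

## 6 Rest manifolds of arbitrary multiplicity

We return to the setting of Sec. 2. For a confined trajectory, define, with all operators evaluated at $p=p(k)$,
$$a=(-1)^k\varepsilon^{-1/2}\Pi x,\qquad w=\varepsilon^{-1/2}(y-p),\qquad U=\Psi[w],\qquad c=(\Psi\Psi^*)^{-1}[U].$$
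Let $\mathcal G$ be the pseudo-inverse of $2I-S(p)$. The second variation of the critical block of the Hessian is
$$Q[e,w]=\Pi\big(D^2S[e,w]+DS[e]\,\mathcal G\,DS[w]+DS[w]\,\mathcal G\,DS[e]\big)\Pi .$$
Each $e\in T_pN$ defines an antisymmetric bilinear form on $\operatorname{Sym}C_p$:
$$\Omega_e(c,\tilde c)=\tfrac12\big\langle Q[e,\Psi^*c],\tilde c\big\rangle-\tfrac12\big\langle Q[e,\Psi^*\tilde c],c\big\rangle .$$

**Theorem 6.1.** *Let $N$ be a rest manifold of any multiplicity, and let $e$ be a smooth tangent vector field on $N$. Every trajectory confined up to time $n$ satisfies*
$$\sum_{k<n}\langle e(p),\Delta p\rangle=\frac{\varepsilon^{3/2}}2\sum_{k<n}\Big[\langle\partial_e\Sigma,U\rangle+\Omega_e\big(c,\Sigma-aa^\top\big)\Big]+O(\varepsilon+\varepsilon^2n).$$

The proof is in Appendix B. It does not require the fluctuations to be periodic, or to have time averages.

The first term couples the mean excess curvature to the variation of the multiplier along $N$. The second term is a geometric phase. Indeed, (2.2) reads $\partial_{t_2}c=\frac12(\Sigma-aa^\top)$, so a closed loop of the fluctuations contributes
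$$\varepsilon\oint\Omega_e(c,dc).$$
This is a signed area, independent of the speed at which the loop is traversed. When $m=1$, the space $\operatorname{Sym}C_p$ is a line, so no area is enclosed. In that case $U$ also averages to zero, and Theorem 3.1 follows.

## 7 Related work

**Timescales at the edge of stability.** The setting, the first three timescales and the system (2.2) are due to Berthier [2], who builds on [5, 7]. For one eigenvalue, the conserved energy appears in [7], and [2] formally computes its slow variation in an example. The averaging identities of Lemma 4.1 are modelled on that computation. Triggiano [20] proves an averaging principle leading to the central flow, for a structured class of losses with one unstable direction. Rod flow and edge flow [11, 16] are models that retain the timescale $t_2$. To our knowledge, none of these works identifies a motion along rest points of the central flow.

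**Slow motion along minimizers.** In the deterministic regimes of [1, 9, 10], oscillations move the iterates along a manifold of minimizers by decreasing the sharpness. On a rest manifold the sharpness is constant, and the drift studied here need not be a gradient.

Non-gradient motion is known for stochastic algorithms [3]. Damian, Ma and Lee [6] exhibit a cycling example for minibatch SGD, and Li, Wang and Arora [8] prove the cycling in a variant of it. SGD noise also makes hidden representations diffuse along rotation orbits [14]. In those works, the noise covariance drives the motion. Here there is no noise, and the iteration itself generates the fluctuations and selects their orientation.

**Geometric phases.** Displacement by cyclic changes of shape is classical in mechanics [12, 19], and Theorem 3.1 is an analogue of Purcell's scallop theorem [15]. The representation (4.1) is an elementary case of the universal connections of Narasimhan and Ramanan [13]. Our proofs use standard ideas from averaging [17] and from normal forms of reversible systems [18].

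## 8 Conclusion

The central flow does not always determine where gradient descent ends up. Once two eigenvalues reach the edge of stability, the fluctuations that it averages out can transport the iterates over a distance of order one in $O(\varepsilon^{-3/2})$ steps, along an arbitrary vector field.

Our results have two limits. All our trajectories start within $O(\varepsilon^{1/2})$ of the rest manifold, so we do not describe the approach to it. For general losses, confinement is a hypothesis, which we have proved only in Secs. 4 and 5. It remains open which long-time statistics of (2.2) a general loss selects, and how large the resulting drift is in deep networks.

# Appendix

## A Proof of Theorem 5.1

### A.1 The rotating wave survives anisotropy

Let $\Sigma_\tau=\operatorname{diag}(1+\tau,1-\tau)$. Let $\mathcal X_\tau$ be the vector field $\dot a=Ua$, $\dot U=\Sigma_\tau-aa^\top$, acting on functions by differentiation. We consider the recursion
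$$\begin{aligned}\Delta a&=\delta Ua+O(\delta^3),\\ \Delta U&=\delta(\Sigma_\tau-aa^\top)-\delta^2\big[\gamma U+\kappa(Uaa^\top+aa^\top U)+\mathcal TU+\Xi_k\big]+O(\delta^3),\end{aligned}\tag{A.1}$$
where $\mathcal T$ is a linear map of $\operatorname{Sym}\mathbb R^2$ and $\Xi_k\in\operatorname{Sym}\mathbb R^2$.

**Lemma A.1.** *Let $\Gamma=\gamma+2\kappa-2>0$. There is $\tau_0>0$, depending only on $\gamma$ and $\kappa$, such that the rotating wave continues smoothly to periodic orbits $\mathcal O_\tau$ of $\mathcal X_\tau$ for $|\tau|\le\tau_0$. With $r$ the distance to $\mathcal O_\tau$, the following hold.*

*(i) Near $\mathcal O_\tau$, every smooth function $\Phi$ can be written as $\overline\Phi+\mathcal X_\tau\psi+O(r^2)$. Here $\overline\Phi$ is its time average over $\mathcal O_\tau$, and $\psi$ is smooth.*

*(ii) Let $\|\mathcal T\|\le\tau_0$. Suppose that, for $k<n$, Eq. (A.1) holds with $|\Xi_k|\le\tau_0$, $\Delta\Xi_k=O(\delta^2)$ and $r(k)\le\delta^{2/5}$. Then $r(n)^2=O(r(0)^2+\delta)$.*

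*Proof.* **The orbit.** In the coordinates $(\phi,v)$ of Sec. 4.2, we have $\mathcal X_\tau\phi=b>0$. We can thus use $\phi$ as time.

For $\tau=0$, the linearization of $dv/d\phi$ at $v=0$ has eigenvalues $\pm i\nu_1,\pm i\nu_2$. By (4.6) and $b^2=\frac12$, they are given by $\nu_{1,2}^2=8\pm4\sqrt2$. We have $\nu_2=(\sqrt2-1)\nu_1$. Also $\nu_1\notin\mathbb Q(\sqrt2)$, because the field norm of $8+4\sqrt2$ is $32$, which is not a rational square. Hence
$$1,\ \nu_1,\ \nu_2\quad\text{are linearly independent over }\mathbb Q. \tag{A.2}$$
In particular, $1$ is not a multiplier of the period map. The implicit function theorem gives a locally unique $2\pi$-periodic solution $v_\tau(\phi)=O(\tau)$, smooth in $\tau$.

Let $\varsigma=\operatorname{diag}(1,-1)$. The involution $\mathcal R(a,U)=(\varsigma a,-\varsigma U\varsigma)$ maps $\mathcal X_\tau$ to $-\mathcal X_\tau$. In coordinates, it is $(\phi,\xi,u)\mapsto(-\phi,\xi,-u)$. By uniqueness, it preserves $\mathcal O_\tau$.

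For the rest of this proof, replace $v$ by $v-v_\tau(\phi)$. Then $\mathcal O_\tau=\{v=0\}$, and $\mathcal R$ keeps its form. On $\{|v|\le1\}$, the expression of $\mathcal X_\tau$ differs from that of $\mathcal X_0$ by $O(\tau)$, with all derivatives. We call functions even or odd according to their parity under $\mathcal R$.

**The linear equation.** Let $\mathcal D_\tau$ be the linearization of $b^{-1}\mathcal X_\tau$ along $\{v=0\}$. It acts on the space $\mathcal P_j$ of homogeneous polynomials of degree $j$ in $v$ with coefficients periodic in $\phi$. It exchanges even and odd elements. We view it as a map from coefficients in the Sobolev space $H^{11}$ to coefficients in $H^{10}$.

Choose complex normal-mode coordinates $z=(z_1,z_2)$ for $\tau=0$, such that $\mathcal R$ sends $z$ to $\bar z$. Then $\mathcal D_0$ is diagonal on the monomials $e^{il\phi}z^\alpha\bar z^{\tilde\alpha}$, with eigenvalues $i(l+\langle\nu,\alpha-\tilde\alpha\rangle)$. By (A.2), an eigenvalue vanishes only if $l=0$ and $\alpha=\tilde\alpha$. These monomials are fixed by $\mathcal R$, so they do not occur in an odd function. For fixed $j$, the other eigenvalues have modulus comparable to $1+|l|$.

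Thus $\mathcal D_0$ is invertible on $\mathcal P_1$, and it maps the even part of each $\mathcal P_j$ onto the odd part. Since $\mathcal D_\tau=\mathcal D_0+O(\tau)$, both properties persist for $j\le4$ and small $\tau$, with uniformly bounded right inverses. Solutions with smooth data are smooth, since their coefficients solve linear ODEs in $\phi$.

Suppose that $\Phi$ vanishes on $\mathcal O_\tau$. Solving for the part of $\Phi/b$ that is linear in $v$ gives
$$\Phi=\mathcal X_\tau\psi+O\big(\|\Phi\|_{C^2}|v|^2\big), \tag{A.3}$$
where $\psi\in\mathcal P_1$ depends linearly on $\Phi$. For a general $\Phi$, there is a periodic function $\psi_0(\phi)$ such that $\Phi-\overline\Phi-\mathcal X_\tau\psi_0$ vanishes on $\mathcal O_\tau$. This proves (i).

**An almost conserved energy.** Consider the even function $E(v)$, in the new coordinates. The function $b^{-1}\mathcal X_\tau E$ is odd, is $O(\tau)$, and vanishes to second order at $v=0$. Adding an even $E_j\in\mathcal P_j$ to $E$ changes it by $\mathcal D_\tau E_j+O(|v|^{j+1})$. We can therefore remove its terms of degrees $2$, $3$ and $4$ in turn, with $E_j=O(\tau)$. Near $v=0$, the function $\tilde E=E+E_2+E_3+E_4$ is comparable to $|v|^2$, and
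$$\mathcal X_\tau\tilde E=O(|v|^5).$$

**Dissipation.** Write (A.1) as $\Delta(a,U)=\delta\mathcal X_\tau+\delta^2\mathcal Y_k+O(\delta^3)$. Since $\delta r^5\le\delta^3$, Taylor's formula in the variables $(a,U)$ gives
$$\Delta\tilde E=\delta^2G_k+O(\delta^3),\qquad G_k=\mathcal Y_k\tilde E+\tfrac12D^2\tilde E[\mathcal X_\tau,\mathcal X_\tau].$$
The function $G_k$ vanishes on $\mathcal O_\tau$, because $D\tilde E=0$ there and $\mathcal X_\tau$ is tangent to $\mathcal O_\tau$. With $\chi(v)$ and $H(v)$ from (4.7), set
$$\Phi_k=G_k-\mathcal X_\tau\chi+\Gamma H .$$
This function also vanishes on $\mathcal O_\tau$, and it is affine in $\Xi_k$. By (4.7), it is identically zero when $\tau$, $\mathcal T$ and $\Xi_k$ are zero. Hence $\|\Phi_k\|_{C^2}=O(\tau_0)$. Eq. (A.3) gives
$$\Phi_k=\mathcal X_\tau\psi_k+O(\tau_0|v|^2),\qquad \psi_{k+1}-\psi_k=O(\delta^2).$$
The sequence $\hat E=\tilde E-\delta\chi-\delta\psi_k$ therefore satisfies
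$$\Delta\hat E=-\delta^2\big(\Gamma H+O(\tau_0|v|^2)\big)+O(\delta^3)\le-c_0\delta^2\hat E+O(\delta^3)$$
for some $c_0>0$, provided that $\tau_0$ is small. Iterating proves (ii). ∎

### A.2 Application to the network

Define $\sigma>0$ and $\tau$ by $\lambda(\Lambda^2-I)=\sigma^2\Sigma_\tau$. Put $\varrho=|M-\mu I|$, so that $\tau=O(\varrho)$. In this subsection, $\delta=2\sigma\varepsilon^{1/2}$.

**Coordinates.** Write the polar decomposition $A=PR_\vartheta$, with $P\succ0$. Define $a$, $U$ and $\beta\in\mathbb R^{2\times2}$ by
$$\tilde x:=R_\vartheta x=(-1)^k\tfrac\delta2a,\qquad P^2=(2-\varepsilon\lambda)I+\delta U,\qquad \tilde B:=R_\vartheta B=\sqrt2(I+\delta\beta)\Lambda .$$
The variables $(\vartheta,a,U,\beta)$ are coordinates near $\{0\}\times N$. Gradient descent is exactly
$$\begin{aligned}R_\vartheta x'&=-(I+\delta U)\tilde x,\\ P'R_{\Delta\vartheta}&=P-P\tilde x\tilde x^\top-\varepsilon\big[(AB-M)\tilde B^\top+\lambda P\big],\\ R_\vartheta B'&=\tilde B-\varepsilon\big[P(AB-M)+\lambda\tilde B\big].\end{aligned}\tag{A.4}$$
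While $a,U,\beta$ are bounded,
$$P=\sqrt2\big(I+\tfrac\delta4U\big)+O(\delta^2),\qquad AB-M=\big[-\lambda I+\delta(\tfrac12U+2\beta)\big]\Lambda+O(\delta^2).$$

For a $2\times2$ matrix $V$, let $\operatorname{sym}V=\frac12(V+V^\top)$ and $\operatorname{as}V=V_{21}-V_{12}$. If $V=P'R_{\Delta\vartheta}$, then $\tan\Delta\vartheta=\operatorname{as}V/\operatorname{Tr}V$. In the second line of (A.4), the trace is $2\sqrt2+O(\delta)$, and
$$\operatorname{as}(P\tilde x\tilde x^\top)=\tfrac{\sqrt2}{16}\delta^3L+O(\delta^4),$$
$$\operatorname{as}\big((AB-M)\tilde B^\top\big)=\sqrt2\,\delta\operatorname{as}\big[(\tfrac12U+(2+\lambda)\beta)\Lambda^2\big]+O(\delta^2).$$
Decompose $\beta=\beta_s+\beta_aJ$, with $\beta_s$ symmetric and $\beta_a\in\mathbb R$. Since $\operatorname{as}(J\Lambda^2)=\operatorname{Tr}\Lambda^2$, we obtain $\Delta\vartheta=\varepsilon\delta\varpi$, where
$$\varpi=-\tfrac{\sigma^2}8L-\tfrac12\operatorname{as}\big[(\tfrac12U+(2+\lambda)\beta_s)\Lambda^2\big]-\tfrac{2+\lambda}2\operatorname{Tr}(\Lambda^2)\,\beta_a+O(\delta). \tag{A.5}$$

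The first line of (A.4) now gives $\Delta a=\delta Ua+O(\delta^3)$. The third line gives
$$\begin{aligned}\Delta\beta_s&=-\varepsilon\big[(2+\lambda)\beta_s+\tfrac{2-\lambda}4U\big]+O(\delta^3),\\ \Delta\beta_a&=\varepsilon\big[\varpi-(2+\lambda)\beta_a\big]+O(\delta^3).\end{aligned}\tag{A.6}$$
Multiplying the second line on the right by its transpose gives
$$\begin{aligned}\Delta U={}&\delta(\Sigma_\tau-aa^\top)-\tfrac{\delta^2}4(Uaa^\top+aa^\top U)\\&-\tfrac{\delta^2}{4\sigma^2}\big[(2-\lambda)\operatorname{sym}\big((U+4\beta)\Lambda^2\big)+2\lambda U\big]+O(\delta^3).\end{aligned}$$
This is (A.1) with
$$\kappa=\tfrac14,\qquad \gamma=\frac{(2-\lambda)s^2+2\lambda}{4\lambda(s^2-1)},\qquad \mathcal T=O(\varrho),\qquad \Xi_k=\frac{2-\lambda}{\sigma^2}\operatorname{sym}(\beta\Lambda^2).$$
We have $\Xi_k=O(|\beta_s|+\varrho|\beta_a|)$, and $\Delta\Xi_k=O(\delta^2)$ by (A.6). Since $\lambda\le2/7$,
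$$\Gamma=\frac{(2-7\lambda)s^2+8\lambda}{4\lambda(s^2-1)}>0 .$$

**Confinement for all time.** Start in the open set where $r(0)<\delta^{1/2}$ and $|\beta(0)|<\delta^{1/2}$. We prove by induction that
$$r\le\delta^{2/5},\qquad |\beta_s|\le\varrho_1,\qquad |\beta_a|\le K_0+1, \tag{A.7}$$
for constants $\varrho_1\le1$ and $K_0$ chosen below. Assume (A.7) at all times before $n$.

By (A.5) and (A.6), $\beta_a$ relaxes at rate $\varepsilon(2+\lambda)(1+\frac12\operatorname{Tr}\Lambda^2)\ge\varepsilon$. Up to $O(\delta^3)$, its forcing is $\varepsilon$ times a function of $(a,U,\beta_s)$. Let $K_0$ bound this function on a fixed neighborhood of the rotating wave, for $|\beta_s|\le1$ and $M$ near $\mu I$. Then $|\beta_a(n)|\le K_0+O(\delta^{1/2})$.

For $\beta_s$, we use that $U$ has a small mean. In the original coordinates of Sec. 4.2,
$$U=\mathcal X_\tau(\hat a\hat a^\top)+u_1\hat a\hat a^\top+u_2(J\hat a)(J\hat a)^\top,\qquad |u|=O(\varrho+r).$$
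Hence $\tilde\beta=\beta_s+\frac{(2-\lambda)\varepsilon}{4\delta}\hat a\hat a^\top=\beta_s+O(\delta)$ satisfies
$$\Delta\tilde\beta=-\varepsilon(2+\lambda)\tilde\beta+\varepsilon\,O(\varrho+\delta^{2/5}).$$
So $|\beta_s(n)|\le K_1\varrho+O(\delta^{2/5})$, where $K_1$ depends only on $\lambda$ and $\mu$.

Choose $\varrho_1$, and then $\varrho$, so small that $K_1\varrho\le\varrho_1/2$ and that $|\tau|,\|\mathcal T\|,|\Xi_k|\le\tau_0$ under (A.7). These choices do not depend on $\varepsilon$. Lemma A.1(ii) gives $r(n)^2=O(\delta)$. For small $\varepsilon$, this closes the induction and proves the estimates on $x$, $A$, $B$ and $\Delta\vartheta$.

**The angular velocity.** Write $\approx$ between two sequences whose sums over $k<n$ differ by $O(\delta^{-2}+\delta n)$. Since $\beta$ is bounded, summing (A.6) gives
$$(2+\lambda)\beta_s\approx-\tfrac{2-\lambda}4U,\qquad (2+\lambda)\beta_a\approx\varpi .$$
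Substitute in (A.5), and use $\lambda\operatorname{as}(U\Lambda^2)=2\sigma^2\tau U_{12}$:
$$\big(1+\tfrac12\operatorname{Tr}\Lambda^2\big)\varpi\approx-\tfrac{\sigma^2}8\Phi,\qquad \Phi=L+2\tau U_{12}.$$
By Lemma A.1(i) and $r^2=O(\delta)$, we have $\Phi=\overline\Phi+\delta^{-1}\Delta\psi+O(\delta)\approx\overline\Phi$. Since $\Delta\vartheta=2\sigma\varepsilon^{3/2}\varpi$, it follows that
$$\vartheta(n)=\vartheta(0)-\omega(M)\varepsilon^{3/2}n+O(\varepsilon^{1/2}+\varepsilon^2n),\qquad \omega(M)=\frac{\sigma^3\,\overline\Phi}{4+2\operatorname{Tr}\Lambda^2}.$$
The function $\omega$ is continuous. At $M=\mu I$, we have $\overline\Phi=\sqrt2$, which gives the stated value. Hence $\omega>0$ nearby.

Finally, the isometry $(x,A,B)\mapsto(\varsigma x,\varsigma A\varsigma,\varsigma B\varsigma)$ preserves the loss and sends $\vartheta$ to $-\vartheta$. It provides the other sign. ∎

## B Proofs of Theorems 6.1 and 3.1

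Let $\delta=\varepsilon^{1/2}$. Unless indicated otherwise, $S$, $h_0$ and their derivatives are evaluated at $p$. The letter $\varphi$ denotes smooth functions of $(p,a,w)$, which may change from line to line.

**Two identities on $N$.** Differentiating $(2I-S)\Pi=0$ along $e\in T_pN$ gives
$$\Psi[e]=0,\qquad (I-\Pi)\partial_e\Pi=\mathcal G\,DS[e]\,\Pi .$$
By (2.1), it follows that $Dh_0[e]=0$. Differentiating $\Sigma=\Pi\Sigma\Pi$ gives
$$\partial_e\Sigma=\Pi(\partial_e\Sigma)\Pi+\mathcal G\,DS[e]\,\Sigma+\Sigma\,DS[e]\,\mathcal G .$$
For a fixed $w\in Y$, Eq. (2.1) reads $Dh_0[w]+\frac12\langle DS[w],\Sigma\rangle=0$. Differentiating it along $e$ therefore yields
$$D^2h_0[e,w]+\tfrac12\langle Q[e,w],\Sigma\rangle=-\tfrac12\langle\partial_e\Sigma,\Psi[w]\rangle . \tag{B.1}$$

**Expansion of one step.** Write $x=(-1)^k(\delta a+\delta^2x^\perp)$, with $\Pi x^\perp=0$. Since $g(0,\cdot)$ is constant and $\nabla_xg(0,\cdot)=0$, confinement gives $\Delta y=O(\delta^2)$. Hence $\Delta p=O(\delta^2)$ and $\Delta w=O(\delta)$.

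Confinement also gives $x'=(I-S)x+O(\delta^2)$. The operator $I-S$ is a uniform strict contraction on $C_p^\perp$, and $x^\perp(0)=O(1)$. So $x^\perp=O(1)$ at all times. Expanding one order further and projecting on $C_p$ and $C_p^\perp$, we find
$$\Delta a=\delta Ua+\delta(-1)^k\varphi+O(\delta^2), \tag{B.2}$$
$$\Delta x^\perp=-(2I-S)x^\perp+(I-\Pi)DS[w]a+(-1)^k\varphi+O(\delta). \tag{B.3}$$
The alternating terms come from $\frac12\nabla_x^3g[a,a]+\nabla_xh$. Similarly,
$$\Delta y=-\tfrac12DS(y)^*[xx^\top]-\delta^2\nabla h_0(y)+\delta^3(-1)^k\varphi+O(\delta^4). \tag{B.4}$$
Here the alternating term collects the part of $\nabla_yg$ that is cubic in $x$ and the part of $\varepsilon\nabla_yh$ that is linear in $x$.

Pair (B.4) with $e\in T_pN$. The terms of order $\delta^2$ vanish, because $\Psi[e]=0$ and $Dh_0[e]=0$. This leaves
$$\delta^{-3}\langle e,\Delta y\rangle=-a^\top DS[e]x^\perp-\tfrac12a^\top D^2S[e,w]a-D^2h_0[e,w]+(-1)^k\varphi+O(\delta). \tag{B.5}$$
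In particular, the tangential part of $\Delta y$ is $O(\delta^3)$.

At $y=p+\delta w$, the differential of the nearest-point projection vanishes on $(T_pN)^\perp$. On $T_pN$, it is the identity up to $O(\delta)$. Since $|\Delta y|^2=O(\delta^4)$, we obtain
$$\Delta p=O(\delta^3),\qquad \langle e,\Delta p\rangle=\langle e,\Delta y\rangle+O(\delta^4). \tag{B.6}$$
By (B.4) and (2.1),
$$\Delta w=\delta\Psi^*[\dot c]+O(\delta^2),\qquad\text{where }\ \dot c:=\tfrac12(\Sigma-aa^\top). \tag{B.7}$$

**Averaging over $t_1$.** Write $\sim$ between two sequences whose sums over $k<n$ differ by $O(\delta^{-1}+\delta n)$. A sequence of order $\delta$ is $\sim0$. If $\zeta$ is a bounded sequence, then $\delta^{-1}\Delta\zeta\sim0$. Also $\varphi\,\Delta\zeta\sim0$, by summation by parts, because $\Delta\varphi=O(\delta)$. In particular, $(-1)^k\varphi\sim0$.

Multiplying (B.3) on the left by $a^\top DS[e]\mathcal G$ therefore gives
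$$a^\top DS[e]x^\perp\sim a^\top DS[e]\,\mathcal G\,DS[w]a .$$
Together with (B.5), (B.6) and (B.1), this yields
$$\begin{aligned}\delta^{-3}\langle e,\Delta p\rangle&\sim-D^2h_0[e,w]-\tfrac12\langle Q[e,w],aa^\top\rangle\\&=\tfrac12\langle\partial_e\Sigma,U\rangle+\langle Q[e,w],\dot c\rangle .\end{aligned}\tag{B.8}$$

**Removing a total derivative in $t_2$.** Write $w=\Psi^*[c]+w_0$, so that $\Psi[w_0]=0$. By (B.6) and (B.7),
$$\Delta c=\delta\dot c+O(\delta^2),\qquad \Delta w_0=O(\delta^2).$$
The bounded sequence $\zeta=\big\langle Q[e,w_0+\frac12\Psi^*c],c\big\rangle$ thus satisfies
$$\delta^{-1}\Delta\zeta=\langle Q[e,w],\dot c\rangle-\Omega_e(c,\dot c)+O(\delta).$$
So the last term of (B.8) is $\sim\Omega_e(c,\dot c)$. Summing over $k<n$ and multiplying by $\delta^3$ proves Theorem 6.1. ∎

**Multiplicity one.** Now $\operatorname{Sym}C_p$ is the line spanned by $\Sigma$. Hence $\Omega_e=0$, and $\langle\partial_e\Sigma,U\rangle=\alpha(p)\langle\Sigma,U\rangle$ for a smooth function $\alpha$ on $N$. Consider the bounded sequence
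$$\zeta=\alpha(p)\big(\langle c,U\rangle+\tfrac12|a|^2\big).$$
By (B.2), (B.6) and (B.7),
$$\delta^{-1}\Delta\zeta=\alpha(p)\big(\langle U,\Sigma-aa^\top\rangle+a^\top Ua\big)+(-1)^k\varphi+O(\delta)\sim\langle\partial_e\Sigma,U\rangle .$$
Thus $\langle\partial_e\Sigma,U\rangle\sim0$, and Theorem 6.1 gives
$$\sum_{k<n}\langle e(p),\Delta p\rangle=O(\varepsilon+\varepsilon^2n).$$
Finally, fix $e_0\in Y$ and let $e(p)$ be its orthogonal projection on $T_pN$. Then $\langle e_0,\Delta p\rangle=\langle e(p),\Delta p\rangle+O(|\Delta p|^2)$, and $|\Delta p|^2=O(\varepsilon^3)$. Letting $e_0$ range over a basis of $Y$ proves Theorem 3.1. ∎
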